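# Which Classes of Decoding Metrics Are PAC Learnable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver for an unknown channel is often obtained by fitting a class of decoding metrics to pilot symbols. We determine which classes admit a distribution-free guarantee. The channel is memoryless, with a finite input alphabet and an arbitrary output alphabet. The benchmark is the highest mismatch capacity in the class, for which no computable formula is known. We show that a class of positive metrics is PAC (probably approximately correct) learnable if and only if a VC-type parameter $d$, its comparison dimension, is finite. The learner must be allowed to leave the class. Our learner, the virtual channel algorithm, returns an input distribution, a metric and a code rate. With probability $1-\delta$, the rate is achievable and at most $\epsilon$ below the benchmark. For a fixed input alphabet it uses $d\epsilon^{-3/2}+\epsilon^{-2}\ln(1/\delta)$ pilots up to logarithmic factors, and both terms are necessary. The same learned metric serves all codebooks of all lengths: if some metric in the class decodes a codebook, then so does the learned one after a rate reduction of order $\epsilon$.

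## I. Introduction

Liu, Zhang and Poor [1] asked whether a decoding metric and a code rate can be chosen from data, with no assumption on the channel law. They proved that this is possible for discrete memoryless channels (DMCs). Their metric is a smoothed table of counts, so the training set must grow with the output alphabet. Most receivers observe real vectors, and then no finite training set pins down the channel. The designer instead selects a class of metrics, such as Gaussian likelihoods or neural networks, and hopes to do as well as its best member. In binary classification, the classes for which this hope is justified are those of finite VC dimension. We seek the corresponding theorem for communication.

The main obstacle is the benchmark. The highest rate supported by a metric is its mismatch capacity, a supremum over codebooks of all lengths. It can exceed the random-coding LM rate used in [1], and no computable expression for it is known [2], [3]. We will see that it cannot be estimated from data either, even for the nearest-neighbor metric.

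In this paper, we show that it can nevertheless be matched. A class of positive metrics is learnable exactly when its pairwise comparisons have finite VC dimension, and we find the worst-case size of the training set up to logarithmic factors. The guarantee also holds codebook by codebook. One metric, learned before any codebook is chosen, competes with the whole class on every codebook.

Earlier generalization bounds for learned decoders [4]–[6] concern codes of a given size and length. Capacity estimation from samples is studied for finite alphabets in [7]. Universal decoders that compete with a class of metrics [8], [9] are analyzed on average over a random codebook. They need not decode letter by letter, and they do not choose a rate. Upper bounds on the mismatch capacity of a known channel are obtained from auxiliary channels in [10], [11], and our Lemma 2 is of that kind. A multi-letter formula for stochastic decoding is given in [12]. To our knowledge, no characterization of learnable classes was known, even with the LM rate as the benchmark.

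Our proofs borrow several ideas. Competing with a class by simulating the data, in a way the class cannot detect, is the principle of outcome indistinguishability and omniprediction [13]–[15]. It is applied to product distributions in [16], with an error that grows with the number of letters. We need the length to be unbounded at a fixed accuracy, and we obtain this by a tensorization modeled on reverse hypercontractivity [17]. The simulator is trained by defensive forecasting [18], [19]. Related online methods for omniprediction appear in [20], [21].

Section II states the problem and Section III the results. Section IV gives examples, Section V explains the proofs, and Section VI concludes. The appendices contain the full proofs.

### A. Notation

The input alphabet $\mathcal X$ has $q\ge2$ letters, and $\Delta$ is the set of probability mass functions (PMFs) on it. The output alphabet $\mathcal Y$ is a standard Borel space. Sequences are boldface. Rates are in nats, and $O(\cdot)$ hides only absolute constants. We use the conventions $0^0=1$ and $0/0=0$.

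### B. Communication Model

A memoryless channel $w$ assigns a probability measure $w_x$ on $\mathcal Y$ to each input $x$. A decoding metric is a measurable function $k:\mathcal X\times\mathcal Y\to[0,\infty)$. We write $k(\mathbf x,\mathbf y)=\prod_tk(x_t,y_t)$, and $pk(y)=\sum_xp(x)k(x,y)$ for $p\in\Delta$.

A codebook $\mathcal B$ consists of $M\ge2$ codewords $\mathbf x_1,\dots,\mathbf x_M\in\mathcal X^T$ and has rate $(\ln M)/T$. Given $\mathbf y$, the *rank* of message $m$ is the number of $m'$ with $k(\mathbf x_{m'},\mathbf y)\ge k(\mathbf x_m,\mathbf y)$. Decoding is correct when the transmitted message has rank one, so ties are errors. For a uniform message, $P_{\rm e}(\mathcal B,w,k)$ is the error probability. The list error probability $P_{\rm e}(\mathcal B,w,k;\Lambda)$ is the probability that the rank exceeds $\Lambda$.

The mismatch capacity $C(w,k)$ is the supremum of the rates at which $P_{\rm e}$ can tend to zero as $T\to\infty$. It is zero if there is no such rate. The LM rate is

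$$I_{\rm LM}(p,w,k)=\sup_{\theta\ge0,\ a:\mathcal X\to\mathbb R}E\ln\frac{k^\theta(X,Y)e^{a(X)}}{\sum_xp(x)k^\theta(x,Y)e^{a(x)}},\tag{1}$$

where $X\sim p$ and $Y\sim w_X$. It is achieved by random codebooks [3], [22]. With $C_{\rm LM}(w,k)=\sup_pI_{\rm LM}(p,w,k)$ and the Shannon capacity $C(w)$, we have

$$C_{\rm LM}(w,k)\le C(w,k)\le C(w).\tag{2}$$

## II. Problem Formulation

Let $\mathcal K$ be a non-empty class of metrics. As is usual in VC theory, we exclude non-measurable events by assuming that $\mathcal K$ is a jointly measurable family indexed by a standard Borel space. Put $C(w,\mathcal K)=\sup_{k\in\mathcal K}C(w,k)$, and define $C_{\rm LM}(w,\mathcal K)$ in the same way.

The training set consists of $n$ i.i.d. pairs $(X_i,Y_i)$ with $X_i$ uniform and $Y_i\sim w_{X_i}$. Nothing is assumed about $w$. In particular, $\mathcal K$ need not contain a matched metric. Learning algorithms may be randomized.

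**Definition 1.** Let $\nu_{\mathcal K}(\epsilon,\delta)$ be the least $n$ for which some algorithm returns an input PMF $P$, a metric $K$ and a rate $R$ such that, for every channel $w$,

$$C(w,\mathcal K)-\epsilon\le R\le I_{\rm LM}(P,w,K)\tag{3}$$

with probability at least $1-\delta$. The class is *PAC learnable* if $\nu_{\mathcal K}(\epsilon,\delta)$ is finite for all $\epsilon,\delta>0$.

The competitor in (3) knows the channel and may use any code. The learner must name a rate that ordinary random codebooks achieve. We do not require $K\in\mathcal K$.

**Definition 2.** For distinct $x,v\in\mathcal X$, let $\mathcal H_{x,v}$ be the family of sets

$$H(k,x,v,s)=\{y: k(x,y)>s\,k(v,y)\},\qquad k\in\mathcal K,\ s\in[0,\infty).$$

The *comparison dimension* $d$ of $\mathcal K$ is the largest VC dimension of the families $\mathcal H_{x,v}$.

## III. Theoretical Results

The obvious plan is to pick a member of $\mathcal K$ and estimate the rate it supports. This fails for a class with a single member.

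**Theorem 1.** Let $\mathcal X=\{-1,1\}$, $\mathcal Y=\mathbb R$ and $k(x,y)=e^{-(y-x)^2}$. For every $n$ and every algorithm returning a rate $R$, there is a channel for which $C(w,k)-1/2\le R\le C(w,k)$ fails with probability at least $1/3$.

Our algorithm therefore builds a new metric. It forecasts the input from the output, in such a way that no test from a certain family can profit by betting against the forecasts.

Let $d<\infty$ and $0<\epsilon\le1/2$, and let $c_0$ be an absolute constant fixed in Appendix A. Let $L$ be the least positive even integer with $\gamma:=e^{-L}\le\epsilon/(c_0q)$, and put $J=\lceil L\sqrt{q/\gamma}\,\rceil$. Fix a $\gamma^2$-net $\mathcal A\subset\Delta$ in the $\ell_1$ distance. By the volume bound we may assume $\ln|\mathcal A|\le3qL$. For $\pi\in\Delta$, write $\pi^+(x)=\max(\pi(x),\gamma)$.

A *test* consists of a letter $x$ and a function $\ell:\mathcal Y\times\Delta\to[-4L,4L]$. Its gain on the pair $(x',y)$ against the forecast $\pi$ is

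$$U(x',y,\pi)=\mathbf 1\{x'=x\}\,\ell(y,\pi)-\ln\big(1-\pi(x)+\pi(x)e^{\ell(y,\pi)}\big).\tag{4}$$

The tests that we use, and their weights $\omega_i$, are listed in Section V.

**Definition 3.** The *virtual channel algorithm* takes three disjoint parts of the training set, each of $N=\lfloor n/3\rfloor$ pairs.

1. For all $x\ne v$, it forms $\mathcal N_{x,v}\subset\mathcal H_{x,v}$ by keeping one set for each trace on the outputs of the first part. These sets determine the tests.
2. On the second part, it chooses forecasts $\pi_j:\mathcal Y\to\Delta$ for $j=1,\dots,N$. The forecast $\pi_j$ is chosen from the preceding pairs so that
$$W_j=\sum_i\omega_i\prod_{s\le j}\Big(1-\frac{U_i(X_s,Y_s,\pi_s(Y_s))}{8L}\Big)^{-1}$$
is at most $W_{j-1}$, whatever the $j$-th pair is.
3. It sets $K(x,y)=\prod_{j=1}^N\pi_j^+(x|y)^{1/N}$.
4. On the third part, it computes
$$\hat I(p)=\frac qN\sum_ip(X_i)\ln\frac{K(X_i,Y_i)}{pK(Y_i)}.$$
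It returns a maximizer $P$ of $\hat I$ over $\mathcal A$, the metric $K$, and $R=\max(0,\hat I(P)-\epsilon/4)$.

**Theorem 2.** There are absolute constants $c_1,c_2>0$ with the following property. Suppose that $d<\infty$, $0<\epsilon\le1/2$, $0<\delta<1$ and

$$n\ge c_1q^4\ln^4\!\Big(\frac{qd}\epsilon\Big)\Big(\frac d{\epsilon^{3/2}}+\frac{\ln(2/\delta)}{\epsilon^2}\Big).\tag{5}$$

Then for every channel $w$, with probability at least $1-\delta$, the output of the virtual channel algorithm satisfies both of the following.

1. $C(w,\mathcal K)-\epsilon\le R\le I_{\rm LM}(P,w,K)$.
2. Simultaneously for all $T$, all codebooks $\mathcal B$ of length $T$ and all $k\in\mathcal K$,

$$P_{\rm e}(\mathcal B,w,K;e^{\epsilon T})\le P_{\rm e}(\mathcal B,w,k)+2\exp\Big(-\frac{c_2\epsilon^2T}{\ln^2(q/\epsilon)}\Big).\tag{6}$$

The list in (6) can be traded for rate. Color the messages independently and uniformly with $\lceil e^{2\epsilon T}\rceil$ colors. A message of rank at most $e^{\epsilon T}$ shares its color with a message scoring at least as high with probability at most $e^{-\epsilon T}$. The color classes of at least half the average size hold at least half of the messages. Hence some subcode loses at most $2\epsilon+(\ln4)/T$ in rate, and its error probability under $K$ is at most twice the right side of (6) plus $2e^{-\epsilon T}$.

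Finite dimension is also necessary, even for much weaker goals.

**Theorem 3.** For a class $\mathcal K$ of strictly positive metrics, the following are equivalent.

1. The comparison dimension is finite.
2. $\mathcal K$ is PAC learnable.
3. For all $\epsilon,\delta>0$, some algorithm with a finite $n$ returns a metric $K$ such that $\Pr[C(w,K)\ge C_{\rm LM}(w,\mathcal K)-\epsilon]\ge1-\delta$ for every $w$.
4. For all $\epsilon,\delta>0$, some algorithm with a finite $n$ returns a rate $R$ such that $\Pr[C_{\rm LM}(w,\mathcal K)-\epsilon\le R\le C(w)]\ge1-\delta$ for every $w$.

Moreover, if $d$ is finite and exceeds a constant depending only on $q$, then $\nu_{\mathcal K}(1/4,1/4)>(d-1)/(20q)$.

Statement 4 only asks that the rate be achievable by some receiver. Thus, when $d=\infty$, a competitive rate cannot be safely chosen even for a universal decoder.

**Theorem 4.** For every $q\ge2$ there is $c(q)>0$ such that the following holds. For every $d\ge3$, some class $\mathcal K$ of positive metrics with comparison dimension at most $d$ satisfies

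$$\nu_{\mathcal K}(\epsilon,\delta)\ge c(q)\Big(\frac d{\epsilon^{3/2}}+\frac{\ln(1/\delta)}{\epsilon^2}\Big)$$

for all $0<\epsilon\le1/(48q)$ and $0<\delta\le1/8$.

Hence, for a fixed input alphabet, (5) is optimal up to its factor $\ln^4(qd/\epsilon)$. The dimension is multiplied by $\epsilon^{-3/2}$, whereas in agnostic classification it is multiplied by $\epsilon^{-2}$.

## IV. Examples

*Parametric metrics.* If all functions $\ln k(x,\cdot)$ lie in one vector space containing the constants, then $d$ is at most the dimension of that space. Gaussian likelihoods on $\mathbb R^l$ with arbitrary means and covariances therefore have $d\le\binom{l+2}2$. If $\ln k(\cdot,y)$ is computed by a ReLU network with $V$ parameters and $l$ layers, then $d=O(Vl\ln V)$ by [23]. No bound on the weights or on the tails of the noise is needed.

*DMCs.* For finite $\mathcal Y$ and the class of all metrics, $d=|\mathcal Y|$ and $C(w,\mathcal K)=C(w)$. Theorem 2 then gives an explicit sample size and a nearly capacity-achieving input, two matters left open in [1]. We do not claim that (5) is tight for this particular class.

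*Intersymbol interference.* Suppose the outputs are independent given the inputs, and the law of each depends on the last $l$ inputs. Regard each window of $l$ inputs as one letter, and obtain training pairs from separate random pilot blocks. Every code becomes a constrained codebook for a memoryless channel, so (6) applies to it. One learned Viterbi branch metric thus competes with a whole class of branch metrics on every code.

## V. Proof Sketch of the Theorems

Fix a codebook and a metric $k$. Let $\mathcal D_m$ be the set of output sequences for which $m$ has rank one. These sets are disjoint. Let $\xi_m$ be the probability of $\mathcal D_m$ when $\mathbf x_m$ is sent over $w$. An *orthant at $x$* is a set

$$\Omega(k,x,\mathbf s)=\bigcap_{v\ne x}H(k,x,v,s_v).$$

However complicated the codebook is, a single output enters the decision only through an orthant.

**Lemma 1.** Fix all outputs except $y_t$. The set of $y_t$ for which $\mathbf y\in\mathcal D_m$ is empty or is an orthant at $x_{m,t}$, with thresholds that depend measurably on the other outputs.

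**Lemma 2.** Let $w'_x$ be finite measures with $w'_x(\Omega)\ge w_x(\Omega)$ for every $x$ and every orthant $\Omega$ of $k$ at $x$. Then $\xi_m\le\big(\prod_tw'_{x_{m,t}}\big)(\mathcal D_m)$ for all $m$.

At times we adjoin to $\mathcal Y$ *virtual outputs* $\star_v$, $v\in\mathcal X$, which the true channel never produces, and set $k(x,\star_v)=\mathbf 1\{x=v\}$. Every orthant at $x$ then contains $\star_x$.

Let $\mathcal G_x$ be the set of functions $g(y)=\Pr[y\in\Omega(k,x,\mathbf s)]$ on $\mathcal Y$, where $k\in\mathcal K$ is fixed and $\mathbf s$ is random. It is closed under positive integer powers, as one sees by taking the coordinatewise maximum of independent copies of $\mathbf s$. For a probability measure $\rho$ on $\Delta$ and a vector $z\in[\gamma,1]^{\mathcal X}$, put

$$\phi_{x,\rho}(z)=\int\ln\frac{\sum_vp(v)z(v)}{z(x)}\,\rho(dp)\in[-L,L].$$

**Definition 4.** A metric $z$ with values in $[\gamma,1]$ is *$\eta$-faithful* if there is a measure $\mu$ on $\mathcal Y$ such that, for every $x$, the measure $w'_x=z(x,\cdot)\mu$ has mass at most $1+\eta$ and

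$$\int\Theta\,dw'_x\ge(1-\eta)\exp\int\ln\Theta\,dw_x\tag{7}$$

for all functions $\Theta(y)=\gamma+g(y)^Le^{\phi_{x,\rho}(z(\cdot,y))}$ with $g\in\mathcal G_x$ and $\rho$ arbitrary.

We call $w'$ the virtual channel. The metric $z$ is matched to it. If $w'=w$, then (7) follows from Jensen's inequality. In general $w'$ is far from $w$, and (7) only says that certain tests cannot tell them apart. This one-letter condition controls all codebooks.

For a PMF $Q$ on $\mathcal X^T$, define

$$F_m(z,Q)=E\Big[\ln\frac{\sum_{\mathbf x}Q(\mathbf x)z(\mathbf x,\mathbf Y)}{z(\mathbf x_m,\mathbf Y)}\ \Big|\ \mathbf x_m\text{ is sent over }w\Big].$$

**Lemma 3.** Let $z$ be $\eta$-faithful, where $2q\gamma\le\eta\le1/2$, and let $r=L\lceil4L/\eta\rceil$. For every $k\in\mathcal K$, every codebook and every $Q$,

$$\sum_m\xi_m^r\,e^{F_m(z,Q)}\le e^{5\eta T}.\tag{8}$$

Taking $Q$ to be a product PMF will give the first part of Theorem 2. Taking it uniform on the codebook will give the second.

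It remains to learn a faithful metric with finitely many tests. A *vote function* for $x$ is obtained by choosing a list of $2J$ sets from $\mathcal N_{x,v}$ for each $v\ne x$ and forming

$$\frac1{J^2}\sum_{i=1}^{J^2}\mathbf 1_{\Omega_i}+\frac1J\sum_{i=1}^J\big(\mathbf 1_{\Omega'_i}-\mathbf 1_{\Omega''_i}\big).\tag{9}$$

Each set in (9) is an intersection of one set from every list. Repetitions are allowed. A vote function has values in $[-1,2]$.

The *main tests* for $x$ are

$$\ell(y,\pi)=b+\ln\big(\gamma+g(y)^Le^{\phi_{x,\rho}(\pi^+)}\big).\tag{10}$$

Here $g$ is a vote function, $\rho$ is the empirical distribution of $J^2$ points of $\mathcal A$, and $b\in\gamma\mathbb Z\cap[-2L,2L]$. Since $L\ge2$ is even, $|\ell|\le4L$. The *constant tests* for $x$ are $\ell=\pm\gamma$. All main tests share the weight $1/2$ equally, and each of the $2q$ constant tests has weight $1/(4q)$.

Write $\bar E$ for the expectation over a fresh pair $(X,Y)$ and an independent uniform index $j\in\{1,\dots,N\}$, with $\pi=\pi_j(Y)$.

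**Lemma 4.** Step 2 of the algorithm can always be carried out. With probability at least $1-\delta/3$, every test satisfies

$$\bar EU_i\le\frac{8L}N\ln\frac3{\delta\omega_i^2}.$$

**Lemma 5.** For every $g\in\mathcal G_x$ there is a random function $\tilde g$ of the form (9), with lists taken from $\mathcal H_{x,v}$, such that $E\tilde g(y)=g(y)$ and $\operatorname{Var}\tilde g(y)\le q/J^2$ for all $y$.

Lemma 5 is Maurey's sampling argument with a control variate, and it is the source of the exponent $3/2$. Plain sampling would need about $1/\epsilon$ sets from each $\mathcal H_{x,v}$. The lemma needs about $1/\sqrt\epsilon$.

**Lemma 6.** Suppose (5) holds. Append to each channel output an independent uniform index $j$, which the metrics in $\mathcal K$ ignore. With probability at least $1-2\delta/3$, the metric $z(x,(y,j))=\pi_j^+(x|y)$ is $(\epsilon/20)$-faithful for this channel.

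The lower bounds apply Lemma 2 to the learner's own metric. They show that it does no better on the true channel than on a channel of smaller capacity.

## VI. Conclusion

The comparison dimension plays for decoding metrics the role that the VC dimension plays for classifiers. It decides learnability and, for a fixed input alphabet, fixes the worst-case amount of training up to logarithmic factors. The benchmark can be met although it cannot be estimated, and one learned metric works for all codebooks.

Our results concern the number of samples. The algorithm enumerates a large family of tests and is not computationally efficient, and we have not optimized the power of $q$. Efficient algorithms and infinite input alphabets remain open.

## Appendix A. Proofs of the Lemmas

### A. Proofs of Lemmas 1 and 2

Put $x=x_{m,t}$ and $A_{m'}=\prod_{s\ne t}k(x_{m',s},y_s)$. The set in question is

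$$\{y: A_mk(x,y)>A_{m'}k(x_{m',t},y)\text{ for all }m'\ne m\}.$$

It is empty if $A_m=0$, or if $A_{m'}\ge A_m$ for some $m'\ne m$ with $x_{m',t}=x$. Otherwise, for $v\ne x$, let $s_v$ be the largest $A_{m'}/A_m$ with $x_{m',t}=v$, or $0$ if there is no such $m'$.

Both the displayed set and $\Omega(k,x,\mathbf s)$ lie in $\{y:k(x,y)>0\}$. There the conditions with $x_{m',t}=x$ hold automatically, and the remaining conditions are those of the orthant. This proves Lemma 1.

For Lemma 2, replace $w_{x_{m,t}}$ by $w'_{x_{m,t}}$ for $t=1,\dots,T$ in turn. By Fubini's theorem and Lemma 1, no replacement decreases the measure of $\mathcal D_m$. ∎

### B. Proof of Lemma 3

*One letter.* Let $g\in\mathcal G_x$ and $\phi(y)=\phi_{x,\rho}(z(\cdot,y))$. Let $\bar g$ and $\bar\phi$ be their means under $w_x$. We claim that

$$2\gamma+\int g^re^\phi\,dw'_x\ge e^{-3\eta}\,\bar g^{\,r}e^{\bar\phi}.\tag{11}$$

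Put $\beta=2L/r$. If $\bar g\le e^{-\beta}$, the right side is at most $e^{-2L+L}=\gamma$, and (11) holds.

Suppose $\bar g>e^{-\beta}$. Since $g^{r/L}\in\mathcal G_x$, (7) applies to $\Theta=\gamma+g^re^\phi$. The left side of (11) is at least $\int\Theta\,dw'_x$. As $\gamma\ge e^{\phi-2L}$,

$$\ln\Theta\ge\phi+r\max(\ln g,-\beta)\ge\phi-r(1+\beta)(1-g).$$

The last step uses the concavity of $\ln$ on $[e^{-\beta},1]$ and $1-e^{-\beta}\ge\beta/(1+\beta)$. Integrating and using $\bar g-1\ge\ln\bar g>-\beta$, we get

$$\int\ln\Theta\,dw_x\ge\bar\phi+r\ln\bar g-r\beta^2.$$

Now $r\beta^2=4L^2/r\le\eta$ and $1-\eta\ge e^{-2\eta}$, so (11) follows from (7).

*Many letters.* Adjoin the virtual outputs. Extend $k$, and hence $\mathcal D_m$, as in Section V, but set $z(x,\star_v)=1$ for all $x,v$. Let $\bar\mu$ be $\mu$ together with mass $2\gamma$ at each $\star_v$, and put $\bar w_x=z(x,\cdot)\bar\mu$. The mass of $\bar w_x$ is at most $1+\eta+2q\gamma\le e^{2\eta}$.

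Fix $m$ and let

$$f(\mathbf y)=\ln\frac{\sum_{\mathbf x}Q(\mathbf x)z(\mathbf x,\mathbf y)}{z(\mathbf x_m,\mathbf y)}.$$

Let $\Gamma_t(y_1,\dots,y_t)$ and $f_t(y_1,\dots,y_t)$ be the expectations of $\mathbf 1_{\mathcal D_m}$ and $f$ when the outputs after time $t$ come from the true channel with input $\mathbf x_m$. Thus $\Gamma_0=\xi_m$ and $f_0=F_m(z,Q)$.

Fix $y_1,\dots,y_{t-1}$ in the extended alphabet, drop them from the notation, and put $x=x_{m,t}$. For each value of the later outputs, the set in Lemma 1 is empty or is an orthant containing $\star_x$. Conditioning on the second case gives

$$\Gamma_t(y)=\Gamma_t(\star_x)\,g(y),\qquad y\in\mathcal Y,$$

for some $g\in\mathcal G_x$. If $\Gamma_t(\star_x)=0$, any $g$ will do.

Next, changing $y_t$ from $\star_x$ to $y$ adds $\ln(pz(y)/z(x,y))$ to $f$, where

$$p(v)\propto\sum_{\mathbf x:\,x_t=v}Q(\mathbf x)\prod_{s\ne t}z(x_s,y_s).$$

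Let $\rho$ be the law of $p$ under the later outputs. Then $f_t(y)=f_t(\star_x)+\phi(y)$ for $y\in\mathcal Y$, with $\phi$ as above.

It follows that $\Gamma_{t-1}=\Gamma_t(\star_x)\bar g$ and $f_{t-1}=f_t(\star_x)+\bar\phi$. Discarding the virtual outputs other than $\star_x$ and using (11), we obtain

$$\int\Gamma_t^re^{f_t}\,d\bar w_x\ge\Gamma_t(\star_x)^re^{f_t(\star_x)}\Big(2\gamma+\int g^re^\phi\,dw'_x\Big)\ge e^{-3\eta}\,\Gamma_{t-1}^re^{f_{t-1}}.$$

Apply this for $t=T,\dots,1$. The density of $\prod_t\bar w_{x_{m,t}}$ with respect to $\bar\mu^T$ is $z(\mathbf x_m,\mathbf y)$, which cancels the denominator of $e^f$. Therefore

$$\int_{\mathcal D_m}\sum_{\mathbf x}Q(\mathbf x)z(\mathbf x,\mathbf y)\,\bar\mu^T(d\mathbf y)\ge e^{-3\eta T}\xi_m^re^{F_m(z,Q)}.$$

The integrand does not depend on $m$, and the sets $\mathcal D_m$ are disjoint. So the left sides sum to at most $e^{2\eta T}$, which proves (8). ∎

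### C. Proof of Lemma 4

Put $\lambda=1/(8L)$. From (4), $|U|\le|\ell|\le4L$ and $\sum_{x'}\pi(x')e^{U(x',y,\pi)}=1$. For $|u|\le4L$ we have

$$\frac u{1-\lambda u}\le e^u-1.$$

Indeed, for $u\ge0$ the left side is at most $u+2\lambda u^2\le u+u^2/2$. For $u<0$ it is at most $u/(1-u/2)\le e^u-1$. Consequently

$$\sum_{x'}\pi(x')\big(1-\lambda U(x',y,\pi)\big)^{-1}\le1.$$

Fix the preceding pairs and $y$. Let $h_{x'}(\pi)$ be the value of $W_j-W_{j-1}$ when the pair is $(x',y)$ and the forecast is $\pi$. These functions are continuous, and $\sum_{x'}\pi(x')h_{x'}(\pi)\le0$ for all $\pi$.

We use the fixed-point argument of defensive forecasting, which goes back to Levin. By Brouwer's theorem, the map

$$\pi(x')\mapsto\frac{\pi(x')+\max(h_{x'}(\pi),0)}{1+\sum_v\max(h_v(\pi),0)}$$

has a fixed point. If some $h_v$ were positive there, then $h_{x'}$ would be positive whenever $\pi(x')>0$, a contradiction. Take this point as $\pi_j(y)$. The tests depend on $y$ only through a finite measurable partition, so $\pi_j$ can be taken constant on its cells.

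Let $U_{ij}$ be the gain of test $i$ in round $j$, and let $u_{ij}$ be its conditional mean given the past. From $W_N\le W_0=1$ we get $\prod_j(1-\lambda U_{ij})\ge\omega_i$. Since $(1-s)e^s\le1$, the non-negative variable $\prod_j(1-\lambda U_{ij})e^{\lambda u_{ij}}$ has mean at most one.

By Markov's inequality and the union bound, with probability at least $1-\delta/3$ this variable is at most $3/(\delta\omega_i)$ for every $i$. Then $\lambda\sum_ju_{ij}\le\ln(3/(\delta\omega_i^2))$. Finally, $\sum_ju_{ij}=N\bar EU_i$. ∎

### D. Proof of Lemma 5

Write $g(y)=\Pr[y\in\Omega(\mathbf s)]$, suppressing $k$ and $x$. For a coordinate $v$, put $\theta_0=0$, $\theta_J=\infty$, and

$$\theta_i=\inf\{\theta:\Pr[s_v\le\theta]\ge i/J\},\qquad0<i<J.$$

Each open interval $(\theta_i,\theta_{i+1})$ has probability at most $1/J$. Let $\tilde s_v$ be the largest $\theta_i$ not exceeding $s_v$.

Fix $y$ and put $u_v=k(x,y)/k(v,y)\in[0,\infty]$. Then $y\in H(k,x,v,s)$ exactly when $s<u_v$. The event $\tilde s_v<u_v\le s_v$ forces $s_v\in(\theta_i,\theta_{i+1})$, where $i$ is the last index with $\theta_i<u_v$. Hence the indicators of $\Omega(\mathbf s)$ and $\Omega(\tilde{\mathbf s})$ differ at $y$ with probability at most $(q-1)/J$.

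Take $J^2+J$ independent copies of $\mathbf s$. In (9), use $\Omega_i=\Omega(\tilde{\mathbf s})$ for the first $J^2$ copies. Use $(\Omega'_i,\Omega''_i)=(\Omega(\mathbf s),\Omega(\tilde{\mathbf s}))$ for the other $J$. At most $2J$ thresholds occur in each coordinate. The mean is $g(y)$, and the variance is at most $1/(4J^2)+(q-1)/J^2\le q/J^2$. ∎

### E. Proof of Lemma 6

*Sample size.* We have $1/\gamma=O(q/\epsilon)$, $L=O(\ln(q/\epsilon))$, $J=O(qL/\sqrt\epsilon)$ and $\ln(2J)=O(L)$. For $A\ge1$, $N\ge2A\ln A$ implies $N\ge A\ln N$. Hence (5) gives

$$N\ge c_3\big(q^3L^2d\,\epsilon^{-3/2}\ln N+q^4L^4\epsilon^{-2}\ln(2/\delta)\big),\tag{12}$$

where $c_3$ can be made as large as we wish by the choice of $c_1$.

Put $\tau=\gamma/(16qJL)$, so that $1/\tau=O(q^3L^2\epsilon^{-3/2})$. We use the following form of the $\epsilon$-net theorem [24]. Suppose a family has at most $\Pi$ traces on any $2N$ points, and $N\tau\ge8$. Then the probability that some member of measure greater than $\tau$ misses $N$ i.i.d. points is at most $2\Pi\,2^{-N\tau/2}$.

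Apply this to symmetric differences of sets in $\mathcal H_{x,v}$, with $\Pi\le(2N+1)^{2d}$ by Sauer's lemma. By (12), with probability at least $1-\delta/3$, every set in every $\mathcal H_{x,v}$ differs from its representative in $\mathcal N_{x,v}$ on a set of $Y$-probability at most $\tau$.

Since $|\mathcal N_{x,v}|\le(N+1)^d$, the logarithm of the number of main tests is at most

$$\ln q+2qJd\ln(N+1)+3qJ^2\ln(2J)+3qLJ^2+\ln(4L/\gamma+1).$$

The terms count the letter, the lists, the intersections, $\rho$ and $b$. Their sum is $O(q^2Ld\,\epsilon^{-1/2}\ln N+q^3L^3/\epsilon)$. By Lemma 4 and (12), with probability at least $1-\delta/3$,

$$\bar EU\le\gamma\ \text{ for all main tests},\qquad\bar EU\le\gamma^2/2\ \text{ for all constant tests}.\tag{13}$$

Assume from now on that both events hold.

*Constant tests.* For $\ell=\pm\gamma$, Hoeffding's lemma gives $U\ge\pm\gamma(\mathbf 1\{X=x\}-\pi(x))-\gamma^2/8$. Hence

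$$|\bar E\pi(x)-1/q|\le\gamma.\tag{14}$$

*General tests.* Consider (10) with arbitrary $g\in\mathcal G_x$, $\rho$ and $|b|\le2L$. We claim that its gain satisfies

$$\bar EU\le c_4\gamma,\tag{15}$$

where $c_4$ is an absolute constant that does not depend on $c_0$.

At a fixed $(X,Y,\pi)$, regard $U$ as a function of the two numbers $(g,\phi/L)\in[-1,2]\times[-1,1]$. We have

$$\ell=b-L+\psi\big(ge^{1+\phi/L}\big),\qquad\psi(s)=\ln(1+s^L).$$

Because $L$ is even, $|\psi'|\le L$ and $|\psi''|\le L^2$ on $\mathbb R$. Also $|\partial U/\partial\ell|\le1$ and $|\partial^2U/\partial\ell^2|\le1/4$. So the Hessian of $U$ in $(g,\phi/L)$ has norm $O(L^2)$.

Replace $g$ by $\tilde g$ from Lemma 5, and $\rho$ by the empirical distribution of $J^2$ independent draws from it. The new values of $g$ and $\phi/L$ are unbiased, with variances at most $q/J^2$ and $1/J^2$. By Taylor's theorem, the mean of $U$ over these draws changes by $O(L^2q/J^2)=O(\gamma)$ at every point. Hence some realization lowers $\bar EU$ by at most $O(\gamma)$. Fix one.

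Move each of its $J^2$ PMFs to the nearest point of $\mathcal A$, and round $b$ toward zero to a multiple of $\gamma$. This changes $\ell$, and so $U$, by at most $2\gamma$. Then replace the sets in the lists by their representatives. This changes $\bar EU$ by at most $8L\cdot2qJ\tau=\gamma$. The result is a main test, so (13) proves (15).

*Faithfulness.* Let $\mu$ be $q$ times the law of $(Y,j)$. By (14), $w'_x$ has mass $q\bar E\pi^+(x)\le1+2q\gamma$.

Given $\Theta$ as in Definition 4, put $b=-\bar E[\ln\Theta\mid X=x]$. Then $|b|\le2L$, and $\ell=b+\ln\Theta$ has the form (10). By (4),

$$U\ge\mathbf 1\{X=x\}\,\ell-\pi(x)(e^\ell-1),$$

and the first term on the right has mean zero. By (14) and (15),

$$e^b\int\Theta\,dw'_x\ge q\,\bar E[\pi(x)e^\ell]\ge1-(c_4+1)q\gamma.$$

Choose $c_0=20(c_4+2)$. Then $2q\gamma$ and $(c_4+1)q\gamma$ are both at most $\epsilon/20$. ∎

## Appendix B. Proofs of the Theorems

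### A. Proof of Theorem 1

Let $w$ be the channel $Y=x$, for which $C(w,k)=\ln2$. Put $\tau=1/(3n)$. Let $w'$ be the channel $Y=xZ$, where $Z=-1/\tau$ with probability $\tau$ and $Z=1$ otherwise.

Over $w'$, a codeword beats a rival at Hamming distance $l$ exactly when a sum of $l$ independent copies of $Z$ is positive. The probability that it is not positive is at least $\tau^l$. This probability also tends to one as $l\to\infty$, since $EZ=-\tau$. So the error probability of all codebooks is bounded away from zero, and $C(w',k)=0$.

Success requires $R>0$ under $w$ and $R\le0$ under $w'$. The two training sets are at total variation distance at most $n\tau=1/3$. Hence the two failure probabilities sum to at least $2/3$. ∎

### B. Proof of Theorem 2

Assume the event of Lemma 6, and apply Lemma 3 with $\eta=\epsilon/20$. Then $r=O(L^2/\epsilon)$.

The logarithm in the definition of $F_m$ is a convex function of the array $\{\ln z(x,Y_t)\}_{x,t}$. Averaging this array over the appended indices gives $\{\ln K(x,Y_t)\}_{x,t}$. By Jensen's inequality, $F_m(K,Q)\le F_m(z,Q)$. Thus, for all $k\in\mathcal K$, all codebooks and all $Q$,

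$$\sum_m\xi_m^re^{F_m(K,Q)}\le e^{\epsilon T/4}.\tag{16}$$

*Part 1.* Define

$$I_K(p)=\sum_xp(x)\int\ln\frac{K(x,y)}{pK(y)}\,w_x(dy),\qquad I^*=\max_{p\in\Delta}I_K(p).$$

By (1), $I_K(p)\le I_{\rm LM}(p,w,K)$. If $\mathbf x_m$ has type $p$, then $F_m(K,p^T)=-TI_K(p)$. Applying (16) to each of the at most $(T+1)^q$ types, and using convexity, we get

$$M\big(1-P_{\rm e}(\mathcal B,w,k)\big)^r\le\sum_m\xi_m^r\le(T+1)^qe^{(I^*+\epsilon/4)T}.$$

Hence $C(w,\mathcal K)\le I^*+\epsilon/4$.

Given $K$, $\hat I(p)$ is an average of $N$ independent variables in $[-qL,qL]$ with mean $I_K(p)$. By Hoeffding's inequality and (12), $|\hat I-I_K|\le\epsilon/4$ on all of $\mathcal A$, except with probability at most

$$2|\mathcal A|\exp\big(-N\epsilon^2/(32q^2L^2)\big)\le\delta/3.$$

On this event, $R\le\max(0,I_K(P))\le I_{\rm LM}(P,w,K)$.

Since $K$ has values in $[\gamma,1]$, $I_K$ is $(L+1/\gamma)$-Lipschitz in the $\ell_1$ distance. So $\max_{\mathcal A}I_K\ge I^*-2\gamma$, and

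$$R\ge I^*-2\gamma-\epsilon/2\ge C(w,\mathcal K)-\epsilon.$$

*Part 2.* Let $Q$ be the law of a uniformly chosen codeword. When $\mathbf x_m$ is sent, its rank under $K$ is at most $e^{Z_m}$, where

$$Z_m=\ln\sum_{m'}\frac{K(\mathbf x_{m'},\mathbf Y)}{K(\mathbf x_m,\mathbf Y)},\qquad EZ_m=\ln M+F_m(K,Q).$$

Call $m$ bad if $EZ_m>\epsilon T/2$. By (16), $M^{-1}\sum_{m\text{ bad}}\xi_m^r\le e^{-\epsilon T/4}$. By Jensen's inequality, $M^{-1}\sum_{m\text{ bad}}\xi_m\le e^{-\epsilon T/(4r)}$. Also $M^{-1}\sum_{m\text{ bad}}(1-\xi_m)\le P_{\rm e}(\mathcal B,w,k)$. The fraction of bad messages is therefore at most $P_{\rm e}(\mathcal B,w,k)+e^{-\epsilon T/(4r)}$.

Changing one output changes $Z_m$ by at most $2L$. If $m$ is not bad, McDiarmid's inequality gives $\Pr[Z_m>\epsilon T]\le e^{-\epsilon^2T/(8L^2)}$. Adding the two bounds proves (6). ∎

### C. Proof of Theorem 3

Theorem 2 shows that statement 1 implies statement 2, and (2) shows that statement 2 implies statements 3 and 4. We now prove that, for $\epsilon=\delta=1/4$, each of the last two requires a sample size that grows without bound with $d$.

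Suppose $\mathcal H_{x_0,x_1}$ shatters $2B$ points $y_j^\pm$, $1\le j\le B$. Let $u$ be uniform on them. For $\sigma\in\{\pm1\}^B$, let $w^\sigma_{x_0}$ be uniform on the points $y_j^{\sigma_j}$. For $x\ne x_0$, let $w^\sigma_x$ be uniform on the points $y_j^{-\sigma_j}$.

For some $k\in\mathcal K$ and $s$, the ratio $k(x_0,\cdot)/k(x_1,\cdot)$ exceeds $s$ on the first group and is at most $s$ on the second. This uses the positivity of $k$. Increase $s$ slightly so that both inequalities are strict. In (1), take $p$ uniform on $\{x_0,x_1\}$, $a(x_0)=0$ and $a(x_1)=\theta\ln s$, and let $\theta\to\infty$. This shows that $C_{\rm LM}(w^\sigma,\mathcal K)\ge\ln2$. From now on $\sigma$ is uniformly random.

*Statement 4.* Compare with the channel that has $w_x=u$ for all $x$, whose capacity is zero. In both models the indices $j$ of the observed outputs are i.i.d. uniform. Given that they are distinct, the two training sets have the same law. Their total variation distance is thus at most $n^2/(2B)$. The event $R>0$ must have probability at least $3/4$ in one model and at most $1/4$ in the other. Hence $n^2\ge B$.

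*Statement 3.* Suppose $n\le B/(10q)$. Condition on the training set and on the algorithm's randomness. Then $K$ is fixed, and the signs with unobserved indices are still independent and uniform. For any set $\Omega$,

$$w_x^\sigma(\Omega)-u(\Omega)=\pm\frac1{2B}\sum_j\sigma_j\big(\mathbf 1_\Omega(y_j^+)-\mathbf 1_\Omega(y_j^-)\big).$$

The observed indices contribute at most $1/(20q)$. By Hoeffding's inequality, the others contribute more than $1/(20q)$ with probability at most $e^{-B/(200q^2)}$.

The orthants of $K$ at $x$ have at most $(2B+1)^{q-1}$ traces on the $2B$ points. So if $B$ exceeds a constant depending on $q$, then with probability at least $1/2$,

$$w_x^\sigma(\Omega)\le u(\Omega)+\frac1{10q}$$

for all $x$ and all orthants of $K$ at $x$.

On this event, adjoin the virtual outputs. Apply Lemma 2 to $K$, with every $w'_x$ equal to $u$ plus mass $1/(10q)$ at each virtual output. This measure does not depend on $x$ and has mass $1.1$. Hence every codebook has $\sum_m\xi_m\le1.1^T$, and

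$$C(w^\sigma,K)\le\ln1.1<\ln2-1/4.$$

For some $\sigma$ the algorithm therefore fails with probability at least $1/2$. Thus $n>B/(10q)$ is necessary. If $d=\infty$, then $B$ is arbitrary. If $d$ is finite, $B=\lfloor d/2\rfloor$ gives the last claim of the theorem. ∎

### D. Proof of Theorem 4

*The class.* Let $\mathcal X=\{0,\dots,q-1\}$ and $d'=\lfloor(d-1)/2\rfloor$. The *regular* outputs are the triples $(i,s,j)$ with $1\le i\le d'$, $s=\pm1$ and $j\ge1$. They form $2d'$ rows indexed by $(i,s)$. There is one further output $o_v$ for each $v\ge2$.

Take any $\kappa\in(0,1)$ and any function $h$ from the regular outputs to $[1/4,3/4]$ that is non-decreasing in $j$. Put $k(1,y)=h(y)$ and $k(0,y)=1-h(y)$ for regular $y$. Put $k(v,o_v)=1$, and $k=\kappa$ elsewhere. Let $\mathcal K$ consist of these metrics.

For fixed $x$ and $v$, the ratio $k(x,\cdot)/k(v,\cdot)$ is monotone along each row, in a direction that does not depend on $k$. It also orders the outputs $o_2,\dots,o_{q-1}$ in a way that does not depend on $k$. A shattered set has at most one point in each row and at most one other point. So the comparison dimension is at most $2d'+1\le d$.

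*The channels.* Let $\mathcal Y_0$ be a finite set of regular outputs on which the values of $h$, with multiplicity, are symmetric about $1/2$. Let $u$ be uniform on $\mathcal Y_0$. Define $w_1=2h\,u$ and $w_0=2(1-h)u$, and let each input $v\ge2$ produce $o_v$. This is a sum of channels, so

$$C(w)=\chi(C_2),\qquad\chi(t)=\ln(e^t+q-2),\qquad C_2=D(w_0\|u)=D(w_1\|u).$$

Note that $\chi'\ge1/(q-1)$ on $[0,\infty)$. Letting $\kappa\to0$ in (1), with $\theta=1$ and $a=0$, shows that $C(w,\mathcal K)=C(w)$.

*The first term.* We use Assouad's method [25]. Put $B=\lfloor(48q\epsilon)^{-1/2}\rfloor\ge1$ and $\alpha=1/(4B)$. Let $\mathcal Y_0$ consist of the regular outputs with $j\le B$. For independent uniform signs $\sigma_{ij}$, put

$$h(i,s,j)=\tfrac12+\alpha(2j-B-1+s\sigma_{ij}),\qquad j\le B,$$

and extend $h$ by $3/4$ for $j>B$. This $h$ has all the required properties.

Let $K$ be the learner's metric. Set $K(v,y)=0$ for $v\ge2$ and regular $y$. This can lower only the scores of rival codewords. Next, wherever $K(0,y)=K(1,y)=0$ at a regular $y$, set both to one. This affects only output sequences that were already errors. Neither change decreases $C(w,K)$, and the ratio $K(1,y)/K(0,y)\in[0,\infty]$ now determines all orthants at $0$ and $1$ on $\mathcal Y_0$.

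Guess $\sigma_{ij}=1$ if this ratio is larger at $(i,1,j)$ than at $(i,-1,j)$, and guess $-1$ otherwise. Flipping one sign changes the law of a training pair by a divergence of at most

$$\frac{2\alpha}{d'B}\ln(1+8\alpha)\le\frac1{d'B^3}.$$

Suppose $n\le d'B^3/50$. By Pinsker's inequality, each guess is wrong with probability at least $0.45$. Hence at least a quarter of the guesses are wrong with probability at least $(0.45-0.25)/0.75>1/4$.

For each wrong guess, replace $h(i,1,j)$ and $h(i,-1,j)$ by their average. Call the resulting channel $w'$. The change moves $w_1$-mass to an output whose ratio is at least as large, and $w_0$-mass to one whose ratio is at most as large. No orthant loses mass, so Lemma 2 gives $C(w,K)\le C(w',K)\le C(w')$.

The function $t\ln t$ has second derivative at least $2/3$ on $[1/2,3/2]$. Each averaging therefore lowers both $D(w_0\|u)$ and $D(w_1\|u)$ by at least $4\alpha^2/(3d'B)$. If a quarter of the guesses are wrong, both fall by at least $\alpha^2/3\ge q\epsilon$. The capacity of a binary-input channel is at most the larger of these two divergences. Thus

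$$C(w,K)\le\chi(C_2-q\epsilon)\le C(w)-\frac{q\epsilon}{q-1}<C(w,\mathcal K)-\epsilon.$$

For some $\sigma$, (3) then fails with probability greater than $1/4$. Hence $\nu_{\mathcal K}(\epsilon,\delta)>d'B^3/50$, which is at least a positive constant, depending only on $q$, times $d\epsilon^{-3/2}$.

*The second term.* Let $\mathcal Y_0$ be two points of one row, with $h$-values $\zeta$ and $1-\zeta$. Compare $\zeta=1/4$ with $\zeta=1/4+2q\epsilon\le1/3$. On this range $|dC_2/d\zeta|\ge\ln2$, so the two capacities differ by at least $2q\epsilon(\ln2)/(q-1)>\epsilon$.

By (3), $R\in[C(w)-\epsilon,C(w)]$ with probability at least $1-\delta$. So $R$ distinguishes the two channels with both error probabilities at most $\delta$. The divergence per training pair is at most $(16/3)(2q\epsilon)^2\le22q^2\epsilon^2$.

By the Bretagnolle–Huber inequality [25], the two error probabilities of any test sum to at least $\frac12e^{-D}$, where $D$ is the divergence between the hypotheses. Therefore, for $\delta\le1/8$,

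$$n\ge\frac{\ln(1/(4\delta))}{22q^2\epsilon^2}\ge\frac{\ln(1/\delta)}{66q^2\epsilon^2}.$$

Averaging the two lower bounds completes the proof. ∎
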